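# Social Learning with Almost Correct Models of Others: A Threshold and a Limit to Robustness

Claude

*Autonomous unpublished manuscript*

Bohren and Hauser (2018) show that social learning is robust to small errors about signals and about the frequency of each type. They remark that it is also robust when agents mistake their peers for a similar type. We show that this extension fails, and we measure by how much. We consider two states, two actions and no public signal. A share $\alpha$ of agents act on their private signals alone, and every other type, real or imagined, has a model within $\varepsilon$ of a common correct benchmark. Almost sure learning in a given state survives all sufficiently small perturbations of this kind if and only if $\alpha$ exceeds an explicit threshold, which is always above one half. With atomless signals, the worst-case probability of failure vanishes with $\varepsilon$, but it can do so very slowly. For bounded signals satisfying two regularity conditions, and for small $\alpha$, this probability is $e^{-\Theta(n)}$, up to constant factors, when $\varepsilon=\alpha^n$. Thus, as $\alpha\to0$, errors must be smaller than every power of $\alpha$ to become harmless. The lower bound arises from pluralistic ignorance: agents share a slight taste for one action, but believe that their peers are unbiased and correctly specified.

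KEYWORDS: Social learning, model misspecification, robustness, pluralistic ignorance

## 1 Introduction

A physician choosing between two treatments can learn from what other physicians have prescribed. To do so, she needs a model of how they weigh the risks and read the evidence. This model will rarely be exact. She may think that her colleagues are a little less cautious than they are, and they may think the same of her. If independent evidence keeps arriving, one would hope that such small errors do not matter in the long run.

Bohren and Hauser (2018, 2021), henceforth BH, provide the leading result in support of this hope. Suppose that some agents are *autarkic*: they ignore the history, so their actions are always informative. The others are *sociable*. If each sociable type has nearly correct beliefs about the signal distribution and the distribution of types, then all of them almost surely learn the state (BH, Theorem 4).[^1]

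This theorem compares type distributions on a fixed type space. An agent may misjudge how common each type is, but she must put nearly the right weight on the *exact* models that her peers use. The physician does not meet this requirement. BH address her situation in footnote 26. They state that learning remains complete if all sociable agents are of one type and believe that their peers are of another, provided the two types have similar preferences and signal models.

In this paper, we determine how far robustness extends in this direction in the binary model without public signals. Every sociable type must have preferences, a signal model and an estimate of the autarkic share $\alpha$ within $\varepsilon$ of a correct benchmark. Beliefs about which of these almost identical types are present are unrestricted. All of BH's maintained assumptions hold.

Our first result (Theorem 1) identifies exactly when almost sure learning is robust. For any informative signal distribution, it is robust if and only if $\alpha$ exceeds an explicit threshold $\alpha^*>1/2$. For the signals in BH's level-k illustration, $\alpha^*\approx0.87$. At or below the threshold, incorrect learning occurs with positive probability for arbitrarily small $\varepsilon$, in the two-type configuration of their footnote.

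One might still expect failure to be negligible. With atomless signals, its probability does vanish as $\varepsilon\to0$ (Theorem 2). Our main result (Theorem 3) shows how slowly. Suppose that signals are bounded, that their density is bounded above and below, and that herds form gradually. Then, for small $\alpha$ and $\varepsilon\le\alpha$, the worst-case probability of failure lies between

$$\varepsilon^{\,C/\log(1/\alpha)}\qquad\text{and}\qquad C\,\varepsilon^{\,c/\log(1/\alpha)},$$

where $c$ and $C$ depend only on the signal distribution. The upper bound holds for any number of types. The lower bound uses two types, both of which interpret signals correctly. In particular, an error of size $\alpha^{100}$ makes all sociable agents eventually certain of the wrong state, with a probability that stays bounded away from zero as $\alpha\to0$.

The mechanism is a feedback between what agents believe and what they think their peers believe. Each time a herd forms, the gap between the two is multiplied by a power of $1/\alpha$. An autarkic agent can then break the herd without closing the gap, so that the next herd multiplies it again.

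**Related Literature.** We use the framework of BH, which builds on Bikhchandani, Hirshleifer, and Welch (1992), Smith and Sørensen (2000) and Bohren (2016). The negative part of Theorem 1 uses BH's method of separating two types' beliefs and then trapping them near a locally stable outcome. Once trapped, our agents read imitation as independent evidence, as in Eyster and Rabin (2010). Here this behavior emerges from an arbitrarily small error.

The closest fragility results are those of Frick, Iijima, and Ishii (2020, 2023), who show that slight misperceptions of others' preferences can destroy learning. The first paper studies a large population with a continuum of states. The fragility results in the second concern environments in which information dries up as beliefs become confident. Arieli et al. (2023) and Huleihel and Shayevitz (2020) also study misspecified herding with vanishing information, and Acemoglu, Chernozhukov, and Yildiz (2016) obtain fragility from uncertainty about the signal distribution. In our setting, the information in each action is bounded away from zero for each $\alpha$, and correct learning remains locally stable for small $\varepsilon$.

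Finally, Weinstein and Yildiz (2007) show that predictions in games are sensitive to large changes in beliefs of high order. Our perturbations are small at every order, in the spirit of the uniform topologies of Chen, Di Tillio, Faingold, and Xiong (2010).

Section 2 describes the model and Section 3 the belief dynamics. Section 4 states the results, and Section 5 explains the example behind the lower bound. Section 6 concludes, and the Appendix contains the proofs.

[^1]: Theorem, figure and footnote numbers refer to the July 2018 working paper.

## 2 The Framework

### 2.1 The Model

**States and Actions.** The state is $\omega\in\{L,R\}$, with common prior $1/2$. Agents $t=0,1,2,\dots$ choose actions $a_t\in\{L,R\}$ in turn. Each observes all earlier actions and a private signal.

**Signals.** Signals are i.i.d. conditional on the state, informative, and never fully revealing. We identify a signal with its log likelihood ratio $z$, so that its c.d.f.s satisfy $dF^L=e^z\,dF^R$. Let $q^\omega\equiv1-F^\omega(0)$. Then $0<q^R<q^L<1$.

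**Types.** Types are private, i.i.d., and independent of the state and the signals. With probability $\alpha\in(0,1)$, an agent is autarkic and chooses $L$ iff $z>0$. With probability $(1-\alpha)\pi(\theta_i)$, she has sociable type $\theta_i$, where $i=1,\dots,k$. Type $\theta_i$ has three components.

- A taste $\beta_i$. She earns $e^{\beta_i}$ for choosing $L$ in state $L$, one for choosing $R$ in state $R$, and zero otherwise.
- Subjective signal distributions $\hat F_i^L,\hat F_i^R$, whose log likelihood ratio $\hat z_i(z)$ is strictly increasing.
- A subjective autarkic share $\hat\alpha_i\in(0,1)$ and a subjective distribution $\hat\pi_i$ over sociable types.

An *environment* is a finite list of sociable types together with $\pi$. The *benchmark* has a single sociable type, with taste zero and a correct model.

**Definition 1 (Closeness).** *An environment is $\varepsilon$-close if, for every $i$ and $\omega$, each of*

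$$\beta_i,\qquad \log\frac{d\hat F_i^\omega}{dF^\omega},\qquad \log\frac{\hat\alpha_i}{\alpha},\qquad \log\frac{1-\hat\alpha_i}{1-\alpha}$$

*is at most $\varepsilon$ in absolute value.*

### 2.2 Discussion of Model

Definition 1 applies to all sociable types, including those that exist only in others' minds. Thus it is common belief among sociable agents that each of them is within $\varepsilon$ of the benchmark.

Every $\varepsilon$-close environment satisfies BH's Assumptions 1–4: signals and preferences are aligned, the autarkic type takes both actions, and all sociable types believe that it exists.[^2] The hypothesis of their Theorem 4 that we drop is that $\hat\pi_i$ is close to $\pi$.

[^2]: BH model an autarkic type as one who believes that all others are noise types. Adding such a noise type, with zero weight in the true and the sociable types' distributions, changes nothing.

## 3 Action Choices and Beliefs

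Let $\lambda_{i,t}$ be type $\theta_i$'s likelihood ratio of $L$ to $R$ after $t$ actions, and let $x_{i,t}\equiv\log\lambda_{i,t}+\beta_i$. Type $\theta_i$ chooses $L$ iff $x_{i,t}+\hat z_i(z)>0$, breaking ties as in BH. In state $\omega$, she assigns action $L$ the probability

$$\hat\psi_i(L|\omega,\mathbf x)=\hat\alpha_i\hat F_i^\omega\{z>0\}+(1-\hat\alpha_i)\sum_j\hat\pi_i(\theta_j)\,\hat F_i^\omega\{x_j+\hat z_j(z)>0\}.$$

After action $a$, she adds $\log[\hat\psi_i(a|L,\mathbf x)/\hat\psi_i(a|R,\mathbf x)]$ to $x_i$.

In the benchmark at log likelihood ratio $m\in[-\infty,\infty]$, the corresponding objects are

$$\psi(L|\omega,m)\equiv\alpha q^\omega+(1-\alpha)(1-F^\omega(-m)),\qquad g(a,m)\equiv\log\frac{\psi(a|L,m)}{\psi(a|R,m)},$$

where $\psi(R|\omega,m)\equiv1-\psi(L|\omega,m)$. The benchmark belief follows $m_0=0$ and $m_{t+1}=m_t+g(a_t,m_t)$.

## 4 Asymptotic Learning

We fix the true state to be $R$. Learning is *correct* if $\lambda_{i,t}\to0$ for all $i$, and *complete* if it is almost surely correct. It is *incorrect* for $\theta_i$ if $\lambda_{i,t}\to\infty$. Define

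$$\Phi(\alpha,\varepsilon)\equiv\sup\ \Pr(\text{learning is not correct}),$$

where the supremum is over all $\varepsilon$-close environments, with any finite number of types. This function is nondecreasing in $\varepsilon$.

### 4.1 Robustness of Complete Learning

For $0<r<l<1$, let

$$\tau(r,l)\equiv\log\frac{1-r}{1-l}\Big/\log\frac{l(1-r)}{r(1-l)}.$$

Consider an observer who expects action $L$ with frequency $r$ in state $R$ and $l$ in state $L$. Her belief drifts towards $L$ exactly when the actual frequency exceeds $\tau(r,l)$.

**Theorem 1 (Threshold).** *The equation*

$$1-\alpha+\alpha q^R=\tau(\alpha q^R,\alpha q^L)\tag{1}$$

*has a unique solution $\alpha^*\in(0,1)$, and $\alpha^*>1/(1+q^L-q^R)>1/2$.*

1. *If $\alpha>\alpha^*$, then $\Phi(\alpha,\varepsilon)=0$ for all sufficiently small $\varepsilon$.*
2. *If $\alpha\le\alpha^*$, then for every $\varepsilon>0$ there is an $\varepsilon$-close environment with two sociable types in which learning is incorrect for $\theta_1$ with positive probability. All sociable agents are of type $\theta_1$ and believe that the others are of type $\theta_2$, and $\theta_2$ is correctly specified.*

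The left side of (1) is the frequency of $L$ when all sociable agents choose it. The right side is the frequency needed to convince someone who thinks that none of them do. Robustness therefore requires learning to survive the largest possible error about sociable agents' *behavior*, however small the error about their *models*.

Part 2 contradicts the assertion in BH's footnote 26. The footnote leaves open what the imagined type believes about the type distribution, and we take this belief to be correct. There is no conflict with their Theorem 3, whose hypothesis fails at the beliefs where the two types disagree.

### 4.2 The Probability of Failure

A weaker form of robustness holds at every autarkic share.

**Theorem 2 (Robustness in Probability).** *If signals are atomless, then $\lim_{\varepsilon\to0}\Phi(\alpha,\varepsilon)=0$ for every $\alpha\in(0,1)$.*

The restriction on atoms cannot be dropped. In the standard binary example, the second agent can be exactly indifferent, and this magnifies any error at once.

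**Proposition 1.** *If signals are binary and symmetric, there exist $c,\alpha_0>0$ such that $\Phi(\alpha,\varepsilon)\ge c$ for all $\alpha\le\alpha_0$ and all $\varepsilon>0$.*

We next obtain the rate of convergence in Theorem 2 for a class of bounded signals.

**Assumption 1 (Bounded Density).** *The signal has support $[-b,b]$, and $F^R$ has a density $\varphi$ that is bounded and bounded away from zero on this interval.*

**Assumption 2 (Gradual Herding).** *There is a $\kappa_0\in(0,1)$ such that $\log(F^R(z)/F^L(z))\le(1-\kappa_0)(b-z)$ for all $z\in[0,b]$.*

A benchmark agent ignores her signal when $|m|\ge b$, and we call this a *cascade*. Assumption 2 says that, without autarkic agents, an $R$ action at $m\in(-b,0]$ closes at most a fixed fraction of the distance to a cascade. It is a uniform version of the property that cascades do not start in finite time (Smith and Sørensen 2000; Herrera and Hörner 2012).

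**Theorem 3 (Rate).** *Given Assumptions 1 and 2, there exist $c,C,\alpha_0>0$, depending only on the signal distribution, such that for all $\alpha\le\alpha_0$ and all real $n\ge1$,*

$$e^{-Cn}\le\Phi(\alpha,\alpha^n)\le Ce^{-cn}.$$

*The lower bound holds for the probability that learning is incorrect for all actual sociable agents in the two-type environment of Section 5. The upper bound requires only Assumption 1.*

Substituting $n=\log\varepsilon/\log\alpha$ gives the bounds in the introduction. Together with the monotonicity of $\Phi$, it also gives the following.

**Corollary 1.** *Given Assumptions 1 and 2, let $\varepsilon(\alpha)\in(0,1)$. As $\alpha\to0$, $\Phi(\alpha,\varepsilon(\alpha))\to0$ if and only if $\log\varepsilon(\alpha)/\log\alpha\to\infty$.*

**Example.** Let the private belief $s=e^z/(1+e^z)$ be unconditionally uniform on $[0.2,0.8]$, as in BH's Figure 1. Assumption 1 holds with $b=\log4$. We have $F^R/F^L=(1.8-s)/(s+0.2)$. The logarithm of this ratio vanishes at $z=b$, and its derivative in $z$ is at most $0.55$ in absolute value on $[0,b]$. So Assumption 2 holds. Here $q^R=0.35$, $q^L=0.65$ and $\alpha^*\approx0.87$.

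## 5 Application: Pluralistic Ignorance

**Types.** There are two sociable types, and both know $\alpha$ and the signal distribution. Type $\theta_1$ has taste $\varepsilon$ and type $\theta_2$ has taste zero. Every sociable agent is of type $\theta_1$ but believes that the others are of type $\theta_2$. Type $\theta_2$ is correctly specified. That is,

$$\pi(\theta_1)=\hat\pi_1(\theta_2)=\hat\pi_2(\theta_1)=1.$$

The taste alone is harmless. If $\theta_1$ knew that her peers shared it, she would be correctly specified and would learn the state (BH, Theorem 5).

**Action Choices and Beliefs.** Write $x_t\equiv x_{1,t}$ and $y_t\equiv x_{2,t}$. Action $a$ has true probability $\psi(a|R,x_t)$, and

$$x_{t+1}=x_t+g(a_t,y_t),\qquad y_{t+1}=y_t+g(a_t,x_t),\qquad(x_0,y_0)=(\varepsilon,0).\tag{2}$$

Each type interprets actions using the other's belief.

**Asymptotic Learning.** Suppose that a herd on the correct action $R$ is forming and that $x>y$. Type $\theta_1$ thinks that her predecessors are closer to a cascade than they are, so she discounts their choices. Type $\theta_2$ gives those choices their full weight. Hence $y$ falls faster than $x$, and the gap grows by a constant factor with each action.

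Under Assumption 2, a cascade takes on the order of $\log(1/\alpha)$ actions to form. The gap is therefore multiplied by a power of $1/\alpha$. During the cascade it is frozen. With probability bounded away from zero, an autarkic agent breaks the cascade and the process repeats.

After on the order of $n$ such rounds, a gap of $\alpha^n$ has become large. Type $\theta_1$ is then still responsive to her signal, but thinks that all her sociable peers are convinced of $R$. She reads every $L$ as the independent judgment of an autarkic agent. A few such actions start a herd on $L$, and each imitator then appears to be new evidence.

## 6 Conclusion

Errors about how common each model is and errors about what each model says have different consequences. BH show that small errors of the first kind leave learning complete. In the binary setting, the same guarantee holds for errors of the second kind only when the autarkic share exceeds $\alpha^*$. For small shares and regular bounded signals, we obtain matching bounds on the probability of failure, up to constants in the exponent. We have not determined those constants, nor the threshold with public signals or more than two actions.

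## A Appendix: Proofs

### A.1 Preliminary Lemmas

**Lemma 1 (Drift).** *The function $\tau$ is continuous and strictly increasing in each argument, and $r<\tau(r,l)<l$. For $f\in[0,1]$,*

$$f\log\frac lr+(1-f)\log\frac{1-l}{1-r}=(f-\tau(r,l))\int_r^l\frac{dp}{p(1-p)}.$$

*Proof.* The identity follows from the definition of $\tau$. Its left side equals $\int_r^l\frac{f-p}{p(1-p)}dp$. So $\tau(r,l)$ is the mean of $p$ on $[r,l]$ under the positive weight $1/(p(1-p))$, which gives the other claims. □

**Lemma 2 (Comparison).** *In an $\varepsilon$-close environment, suppose that $m^-+2\varepsilon\le x_j\le m^+-2\varepsilon$ for all $j$, where $m^\pm\in[-\infty,\infty]$. Let $I^\omega\equiv[\psi(L|\omega,m^-),\psi(L|\omega,m^+)]$.*

1. *The true probability of $L$ in state $\omega$ lies in $I^\omega$.*
2. *For each $i$, there are action distributions $p^L,p^R$ with $p^\omega(L)\in I^\omega$ such that the increment of $x_i$ after action $a$ is within $4\varepsilon$ of $\log(p^L(a)/p^R(a))$.*

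*Proof.* Since $|\hat z_j-z|\le2\varepsilon$, every sociable type chooses $L$ when $z>-m^-$ and $R$ when $z\le-m^+$. This gives part 1. For part 2, compute $p^\omega$ from $\hat\pi_i$ and the true $\alpha$ and $F^\omega$. Then $\hat\psi_i(a|\omega,\mathbf x)/p^\omega(a)\in[e^{-2\varepsilon},e^{2\varepsilon}]$. □

**Lemma 3 (Escape).** *Suppose that, before a stopping time $\sigma$, the increments of an adapted process $X_t$ are bounded in absolute value by $B$ and have conditional mean at least $\mu>0$. Then $X_t\to\infty$ almost surely on $\{\sigma=\infty\}$. There is an $s>0$, depending only on $B$ and $\mu$, such that for all $M>0$,*

$$\Pr(X_t\le X_0-M\text{ for some }t\le\sigma)\le e^{-sM}.$$

*Proof.* The first claim follows from the strong law for bounded martingale differences. For small $s$, the stopped process $e^{-sX_t}$ is a supermartingale, and the maximal inequality gives the second. □

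### A.2 Proof of Theorem 1

By Lemma 1, the right side of (1) is increasing in $\alpha$. The left side is strictly decreasing. At $\alpha=1/(1+q^L-q^R)$, the left side equals $\alpha q^L$ and so exceeds the right. At $\alpha=1$, it equals $q^R$ and is below the right. This proves the claims about $\alpha^*$.

Write $\hat q_i^\omega\equiv1-\hat F_i^\omega(0)$. Every type chooses $L$ on an upper set of signals, and $\hat F_i^L$ stochastically dominates $\hat F_i^R$. Hence

$$\hat\psi_i(L|L,\mathbf x)-\hat\psi_i(L|R,\mathbf x)\ge\hat\alpha_i(\hat q_i^L-\hat q_i^R)>0.\tag{3}$$

The autarkic type also keeps all action probabilities bounded away from zero. So in any fixed environment, $L$ raises and $R$ lowers every $x_i$, by amounts that are bounded and bounded away from zero.

**Part 1.** Let $\alpha>\alpha^*$, and take $\varepsilon$ so small that

$$\tau(e^{-2\varepsilon}\alpha q^R,e^{-2\varepsilon}\alpha q^L)>1-\alpha+\alpha q^R.$$

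The right side bounds the true probability of $L$ from above, and $\hat\psi_i(L|\omega,\mathbf x)\ge e^{-2\varepsilon}\alpha q^\omega$. By Lemma 1 and (3), the expected increment of $x_i$ is negative and bounded away from zero at all beliefs. Lemma 3 gives $x_{i,t}\to-\infty$ almost surely.

**Part 2.** Let $\alpha\le\alpha^*$. Both types have taste zero and know $\alpha$. Set $\pi(\theta_1)=\hat\pi_1(\theta_2)=\hat\pi_2(\theta_1)=1$ and $\hat F_2^\omega=F^\omega$. Let

$$d\hat F_1^\omega=\frac{e^{-\varepsilon\mathbb 1\{z>0\}}}{Z^\omega}\,dF^\omega,\qquad Z^\omega\equiv1-(1-e^{-\varepsilon})q^\omega\in(e^{-\varepsilon},1).$$

Then $\hat z_1(z)=z+\log(Z^R/Z^L)$, and the environment is $\varepsilon$-close. Since $\hat q_1^\omega<q^\omega$,

$$\hat\tau\equiv\tau(\alpha\hat q_1^R,\alpha\hat q_1^L)<\tau_0\equiv\tau(\alpha q^R,\alpha q^L)\le1-\alpha+\alpha q^R.\tag{4}$$

Write $(x,y)$ for $(x_1,x_2)$.

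*Step 1: A trap.* As $(x,y)\to(\infty,-\infty)$, the true probability of $L$ tends to $1-\alpha+\alpha q^R$, while $\hat\psi_1(L|\omega,\cdot)\to\alpha\hat q_1^\omega$. By (4) and Lemma 1, there is a $K$ such that the drift of $x$ is positive and bounded away from zero on $\{x\ge K,\ y\le-K\}$. Since $\theta_2$ is correctly specified, $e^{y_t}$ is a martingale.

Start from $x\ge K+M$ and $y\le-K-M$. By Lemma 3 and the maximal inequality, the probability of ever leaving the region is at most $e^{-sM}+e^{-M}$. Fix $M$ so that this is less than one. On paths that never leave, $x_t\to\infty$ almost surely.

*Step 2: Reaching the trap.* Fix a finite block of actions in which the fraction of $L$'s lies in $(\hat\tau,\tau_0)$. As $(x,y)\to(-\infty,-\infty)$, the two types' subjective probabilities of $L$ tend to $\alpha\hat q_1^\omega$ and $\alpha q^\omega$. By Lemma 1, there is a $K_1$ such that, from any $x,y\le-K_1$, the block lowers $y$ and raises $x$ by at least a fixed positive amount.

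Given any $Y>K_1$, use $R$'s to bring both beliefs below $-Y$. Then repeat the block until $x>-K_1$. At this point, still $y\le-Y$. A number of $L$'s that does not depend on $Y$ now brings $x$ above $K+M$, and raises $y$ by a bounded amount. For large $Y$, we end with $y\le-K-M$. This finite history has positive probability because $\alpha>0$. □

### A.3 Proof of Theorem 2

Fix $\alpha$. By Lemma 1, $\sum_a\psi(a|R,-\infty)g(a,-\infty)<0$. Apply Lemma 2 with $m^-=-\infty$. If $K$ is large and $\varepsilon$ is small, then on $\{\max_ix_i\le-K\}$ all types' increments are uniformly close to $g(a,-\infty)$, and the true action probabilities are close to $\psi(a|R,-\infty)$.

So Lemma 3 applies to $-\max_ix_i$ on this region, with constants that do not depend on the environment. From $\max_ix_i\le-K-M$, learning is correct with probability at least $1-e^{-sM}$.

Learning is complete in the benchmark (BH, Theorem 5). Choose $T$ such that $m_T\le-K-M-1$ with benchmark probability at least $1-e^{-M}$. Since signals are atomless, $\psi$ is continuous in $m$. Apply Lemma 2 inductively along each of the $2^T$ histories of length $T$. As $\varepsilon\to0$, all beliefs, and the probability of the history, converge to their benchmark values uniformly over $\varepsilon$-close environments. Hence

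$$\limsup_{\varepsilon\to0}\Phi(\alpha,\varepsilon)\le e^{-M}+e^{-sM},$$

and $M$ is arbitrary. □

### A.4 Proofs of Theorem 3 (Lower Bound) and Proposition 1

From here on, $c$ and $C$ denote positive constants that depend only on the signal distribution and may change from line to line. We take $\alpha\le\alpha_0$, where $\alpha_0\le1/2$ is small and also depends only on the signal distribution.

Consider the process (2). Suppose for now only that signals lie in $[-b,b]$, with $b$ in their support. Then $|g|\le b$. Define

$$u\equiv x+b,\qquad v\equiv y+b,\qquad h(d)\equiv-g(R,d-b)>0,\qquad w\equiv\log(q^L/q^R)\in(0,b].$$

An $R$ action maps $(u,v)$ to $(u-h(v),\,v-h(u))$. For $d\le0$,

$$g(L,d-b)=w,\qquad h(d)=h_0\equiv\log\frac{1-\alpha q^R}{1-\alpha q^L}\in[c\alpha,C\alpha].\tag{5}$$

**Lemma 4 (Trap).** *There is a constant $K>b$, independent of $\alpha$, such that from any state with $u\ge w/4$ and $v\le-K+b$, we have $x_t\to\infty$ with probability at least $c$.*

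*Proof.* On $\{x>b,\ y\le-b\}$, the belief $x$ rises by $w$ with probability at least $1-\alpha$, and otherwise falls by $h_0$. Its drift is at least $w/2$. Also, $e^{y_t}$ is a martingale. Take $s$ from Lemma 3, and choose $M$ with $e^{-sM}+e^{-M}\le1/2$. From $x\ge b+M$ and $y\le-b-M$, we then have $x_t\to\infty$ with probability at least $1/2$.

Choose an integer $\ell$ with $\ell w\ge2b+M$, and let $K\equiv(\ell+1)b+M$. Along $\ell$ consecutive $L$'s from the given state, $v$ stays at or below $-M$ and $u$ rises by $w$ each time. Each of these actions has probability at least $(1-\alpha)(1-F^R(b-w/4))\ge c$. At the end, $x\ge b+M$ and $y\le-b-M$. □

**Lemma 5 (Rebound).** *Suppose that $v\le0$ and $u\ge-C\alpha$. With probability at least $c$, an $L$ occurs within the next $\lfloor w/(2h_0)\rfloor$ actions. Immediately after the first such $L$, we have $u\ge w/3$, and $v$ has risen by at most $b$. If initially $u\le0$, then in addition $u\le w$ and $u-v$ is unchanged.*

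*Proof.* Each action is $L$ with probability at least $\alpha q^R$, and there are at least $c/\alpha$ trials. By (5), the preceding $R$'s lower $u$ by at most $w/2$ in total, and the $L$ raises it by $w$. The $R$'s lower $v$, and the $L$ raises it by at most $b$. If $u,v\le0$ initially, the two receive identical increments. □

**Proof of Proposition 1.** Here $z=\pm b$ and $w=b$. Since $\Phi$ is monotone, we may assume that $\varepsilon<h_0$. When $0<u\le2b$, an $R$ has probability $1-q^R$ and lowers $v$ by $w$. Two $R$'s take $(u,v)$ from $(w+\varepsilon,w)$ to $(\varepsilon,0)$, and then to $(\varepsilon-h_0,-w)$.

A rebound gives $u\in[w/3,w]$ and $v\le0$. A further $\lceil K/w\rceil$ actions $R$ each lower $u$ by $h_0$ and $v$ by $w$. They give $u\ge w/4$ and $v\le-K$. Each stage has probability at least $c$, and Lemma 4 completes the proof. □

Now impose Assumptions 1 and 2, and write $d^+\equiv\max\{d,0\}$.

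**Lemma 6 (Herd Formation).** *There is a $\kappa\in(0,1)$, independent of $\alpha$, such that:*

1. *$h(d)-h(d')\ge\kappa(d^+-d'^+)$ for $d'\le d\le b+\alpha$;*
2. *$h(d)\le C\alpha+(1-\kappa)d^+$ for $d\le b$;*
3. *$\psi(R|R,d-b)\ge e^{-Ch(d)}$ for $d\le b+\alpha$.*

*Proof.* The function $h$ is Lipschitz, and it is constant on $d\le0$. For almost every $d\in(0,3b/2)$,

$$h'(d)=\frac{(1-\alpha)\varphi(b-d)}{\psi(R|R,d-b)}\left(e^{b-d+h(d)}-1\right).$$

The exponent is at least $b/2$ when $d\le b/2$. For $d\in[b/2,3b/2]$,

$$h(d)\ge\psi(R|R,d-b)-\psi(R|L,d-b)\ge(1-\alpha)\left(F^R(b-d)-F^L(b-d)\right)\ge c.$$

So the exponent is bounded away from zero on $[0,b+\alpha]$. This proves part 1.

For $d\in[0,b]$,

$$h(d)\le\log\frac{F^R(b-d)}{F^L(b-d)}+\frac{\alpha}{(1-\alpha)F^R(0)}.$$

Part 2 follows from Assumption 2 and (5), taking $\kappa\le\kappa_0$.

For part 3, note that $\psi(R|R,d-b)\ge c$ and $1-\psi(R|R,d-b)\le\alpha+Cd^+$. By part 1 and (5), $h(d)\ge c\alpha+\kappa d^+$. □

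Call a state *admissible* if $w/3\le u\le b+\alpha$, $v\le b$ and $D\equiv u-v>0$. The *descent* from such a state is the sequence of $R$'s that continues until $u\le0$ or $v\le-K$. It is finite because $h\ge h_0$ along it. The descent *succeeds* if it ends with $v\le-K$.

**Lemma 7 (Amplification).** *There is a $\rho>0$, independent of $\alpha$, such that from any admissible state:*

1. *the descent occurs with probability at least $c$, and ends with $v\le0$ and $u\ge-C\alpha$;*
2. *if it does not succeed, the final gap is at least $\min\{\alpha^{-\rho}D,\ \alpha^{1/4}\}$;*
3. *if $D\ge\alpha^{1/4}$, it succeeds.*

*Proof.* Let $(u_j,v_j)$ be the state after $j$ steps, and let $D_j\equiv u_j-v_j$. At each step of the descent, Lemma 6 gives

$$D_{j+1}\ge D_j+\kappa(u_j-v_j^+),\qquad u_{j+1}\ge\kappa u_j-C\alpha.\tag{6}$$

In particular, the gap never falls.

*Part 1.* The bounds on the final state follow from (6). By Lemma 6(3), the probability of the descent is at least $\exp(-C\sum_jh(u_j))$. The sum is the total fall in $v$, which is at most $K+2b$.

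*Part 2.* Let $J$ be the largest integer with $\kappa^Jw/3\ge2\alpha^{1/4}$, so that $J\ge c\log(1/\alpha)$. By (6), an unsuccessful descent satisfies

$$u_j\ge\kappa^jw/3-C\alpha/(1-\kappa)\ge\alpha^{1/4}\qquad\text{for all }j\le J.$$

If $v_j\le0$ for some $j\le J$, then $D_j\ge\alpha^{1/4}$. Otherwise, (6) gives $D_J\ge(1+\kappa)^JD\ge\alpha^{-\rho}D$ for a constant $\rho>0$.

*Part 3.* Let $j$ be the first index with $v_j\le0$. If $j=0$, then $u_j\ge w/3$. Otherwise, Lemma 6(2) gives $u_j\ge u_{j-1}-v_{j-1}-C\alpha\ge D-C\alpha$. In either case, $u_j\ge\alpha^{1/4}/2$.

From then on, each $R$ lowers $u$ by exactly $h_0\le C\alpha$. So $u$ would remain above $\alpha^{1/4}/4$ for at least $c\alpha^{-3/4}$ further steps, each of which lowers $v$ by at least $\kappa\alpha^{1/4}/4$. The total is at least $c\alpha^{-1/2}$, which exceeds $K$. Hence $v$ reaches $-K$ while $u$ is still positive. □

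**Proof of the Lower Bound.** Let $\varepsilon=\alpha^n\le\alpha$. The initial state $(u,v)=(b+\varepsilon,b)$ is admissible. Call a descent followed by a rebound a *round*. By Lemmas 5 and 7, from any admissible state a round is completed with probability at least a constant $p>0$.

If the descent does not succeed, the round ends in an admissible state with the gap given by Lemma 7(2). After $\lceil n/\rho\rceil$ such rounds, the gap is at least $\alpha^{1/4}$, so the next descent succeeds. A round with a successful descent ends with $u\ge w/3$ and $v\le-K+b$. By the strong Markov property and Lemma 4,

$$\Pr(\lambda_{1,t}\to\infty)\ge c\,p^{\lceil n/\rho\rceil+1}\ge e^{-Cn}.\qquad\square$$

### A.5 Proof of Theorem 3 (Upper Bound)

Impose Assumption 1. We find a set of likely benchmark histories along which every type in every $\varepsilon$-close environment learns the state. We then couple the two action processes.

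Call action $a$ *conforming* at $m$ if $m\le0$ and $a=R$, or if $m>0$ and $a=L$. Otherwise, call it *contrary*. We use three facts.

- **(B1)** The function $\psi$ is $C$-Lipschitz in $m$, and is constant on each of $m\le-b$ and $m\ge b$. It is at least $c\alpha$ for every action, and at least $c$ for a conforming action.
- **(B2)** A conforming action increases $|m|$ by at least $c(\alpha+(b-|m|)^+)$.
- **(B3)** A contrary action has $c\le|g(a,m)|\le b$.

Fact (B1) follows from the definition of $\psi$. For $m\le0$, (B2) follows from

$$-g(R,m)\ge\alpha(q^L-q^R)+(1-\alpha)\int_{z>-m}(e^z-1)\,dF^R,$$

and (B3) follows from $\psi(L|L,m)/\psi(L|R,m)\ge q^L/q^R$. The case $m>0$ is the same with the states exchanged.

Let $P_0$ denote the benchmark law in state $R$. Let $N$ be the number of periods in which $|m_t|\le2b+1$ and $a_t$ is contrary.

**Lemma 8 (Benchmark Histories).** *We have $P_0(N>r)\le Ce^{-cr}$ for all $r\ge0$. There is a constant $c_1>0$ such that $P_0(m_t>-c_1\alpha t)\le e^{-c_1\alpha t/2}$ for all $t$.*

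*Proof.* We have $E_0[e^{m_{t+1}/2}|m_t]=e^{m_t/2}(1-H(m_t))$, where

$$H(m)\equiv\tfrac12\sum_a\psi(a|R,m)\left(e^{g(a,m)/2}-1\right)^2.$$

By (B3), $H(m)$ is at least $c$ times the probability of a contrary action. By (B1), it is therefore at least $c_1\alpha$. Thus $E_0e^{m_t/2}\le e^{-c_1\alpha t}$, and Markov's inequality gives the second claim.

From any initial value $m$, telescoping gives $\sum_tE_0[e^{m_t/2}H(m_t)]\le e^{m/2}$. Hence $E_0N\le C$ whenever $|m|\le2b+1$. Waiting for the first entrance to this interval extends the bound to every $m$. So $P_0(N\ge\lceil2C\rceil)\le1/2$ from every initial value. Iterating with the strong Markov property gives the first claim. □

Along any history, define

$$\Gamma_t\equiv\begin{cases}1&\text{if }|m_t|\ge b+\alpha,\\ C_0&\text{if }|m_t|<b+\alpha\text{ and }a_t\text{ is conforming},\\ C_0/\alpha&\text{if }|m_t|<b+\alpha\text{ and }a_t\text{ is contrary},\end{cases}$$

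where $C_0>1$ is a large constant. Fix an $\varepsilon$-close environment, and let

$$\Delta_t\equiv2\varepsilon+\max_i|x_{i,t}-m_t|,$$

with all beliefs computed along the same history. Then $\Delta_0\le3\varepsilon$.

**Lemma 9 (Growth of Errors).** *Along every history:*

1. *if $\Delta_t\le\alpha^2$, then $\Delta_{t+1}\le\Gamma_t\Delta_t+4\varepsilon$;*
2. *if $m_t+\Delta_t\le-b$, then $\Delta_{t+1}\le\Delta_t+4\varepsilon$;*
3. *$\prod_t\Gamma_t\le\alpha^{-C_1(N+1)}$ for a constant $C_1$.*

*Proof.* Apply Lemma 2 with $m^\pm=m_t\pm\Delta_t$. By (B1), $|p^\omega(a)-\psi(a|\omega,m_t)|\le C\Delta_t$, and the difference is zero if $|m_t|-\Delta_t\ge b$. This gives part 2.

If $\Delta_t\le\alpha^2$, the relative error in each probability is at most $1/2$. Taking logarithms and using the lower bounds in (B1) gives part 1, for $C_0$ large enough.

For part 3, consider a maximal run of conforming actions. By (B2), while $e_t\equiv b+\alpha-|m_t|$ is positive, it falls by at least $c\max\{e_t,\alpha\}$ in each period. Once nonpositive, it stays so for the rest of the run. The run therefore contains at most $C\log(1/\alpha)$ periods with $\Gamma_t>1$.

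A run that contains such a period starts with $|m|<b+\alpha$. It either begins at time zero or follows a contrary action counted by $N$. So there are at most $N+1$ such runs. There are also at most $N$ contrary actions with $\Gamma_t>1$. Each of these runs and actions contributes a factor of at most $\alpha^{-C}$. □

**Proof of the Upper Bound.** Let $\varepsilon=\alpha^n$. By enlarging $C$, it suffices to treat $n\ge n_0$, where $n_0\ge4C_1$ is a large constant. Let $T\equiv\lceil n/\alpha^2\rceil$, and let $G$ be the set of histories with

$$N\le\frac n{4C_1}\qquad\text{and}\qquad m_t\le-c_1\alpha t\ \text{ for all }t\ge T.$$

By Lemma 8,

$$P_0(G^c)\le Ce^{-cn}+(C/\alpha)e^{-c_1n/(2\alpha)}\le Ce^{-cn}.$$

*Step 1: Learning is correct on $G$.* On $G$, Lemma 9(3) gives $\prod_t\Gamma_t\le\alpha^{-n/2}$. Let $\bar\Delta\equiv4(T+1)\alpha^{n/2}$, which is at most $\alpha^2$ when $n\ge n_0$. Induction using Lemma 9(1) gives

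$$\Delta_t\le4(t+1)\,\varepsilon\prod_{s<t}\Gamma_s\le\bar\Delta\qquad\text{for }t\le T.$$

For $t\ge T$, we claim that $\Delta_t\le1+4\varepsilon(t-T)$. This holds at $T$. If it holds at $t$, then, since $4\varepsilon\le c_1\alpha/2$ and $\alpha T\ge1/\alpha$,

$$m_t+\Delta_t\le1-c_1\alpha t/2\le-b.\tag{7}$$

Lemma 9(2) then gives the claim at $t+1$. So (7) holds for all $t\ge T$, and every $x_{i,t}$ tends to $-\infty$.

*Step 2: Coupling.* Generate the benchmark actions and the actual actions from the same i.i.d. uniform random variables. Suppose that the two histories agree before period $t$. By Lemma 2(1) and (B1), they differ in period $t$ with conditional probability at most $C\Delta_t$. They cannot differ if $m_t+\Delta_t\le-b$.

If the benchmark history lies in $G$, Step 1 shows that a first difference can occur only in a period $t<T$ with $\Delta_t\le\bar\Delta$. The condition $\Delta_t\le\bar\Delta$ is determined by the history before $t$. So the probability of such a first difference is at most $CT\bar\Delta$. Therefore

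$$\Pr(\text{learning is not correct})\le P_0(G^c)+CT\bar\Delta\le Ce^{-cn}+Cn^2\alpha^{n/2-4}\le Ce^{-cn}.$$

None of the constants depends on the environment or on the number of types. □
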